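\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Tight Bounds for Online Interval Selection\\ on a Simple Chain of Unit Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple chain is a set of $n$ unit intervals whose overlap graph is a path. For online selection with revoking on a simple chain in adversarial order, Li, Lavasani and Pankratov showed that the deterministic asymptotic competitive ratio is at most $3/4$, and that an optimal solution needs about $n/4$ bits of advice or more. We determine how far both bounds can be improved. The best deterministic ratio is exactly
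\[
1-\cfrac{1}{4-\cfrac{1}{(3+1)-\cfrac{1}{(3^2+1)-\cfrac{1}{(3^4+1)-\cfrac{1}{(3^8+1)-\cdots}}}}}\;\approx\;0.732876,
\]
a transcendental number. The advice complexity is $(\beta+o(1))n$, where $\beta\approx 0.2878$ is given by an explicit recursion. We also show that the best randomized ratio against an oblivious adversary is exactly $6/7$.
\end{abstract}

\section{Introduction}

In Online Interval Selection with revoking, intervals are presented one at a time, and an algorithm maintains a set of pairwise non-overlapping intervals, which it tries to make as large as possible. It may accept a new interval by revoking the selected intervals that overlap it. An interval that has been rejected or revoked is lost for good. As in \cite{BK23}, intervals are half-open, so two intervals that only touch do not overlap.

Write $\ALG$ for the size of the final solution and $\OPT$ for the offline optimum. An algorithm is \emph{$\rho$-competitive} if $\ALG\ge\rho\cdot\OPT-c$ on every input, for a constant $c$, and its \emph{competitive ratio} is the supremum of such $\rho$. For a randomized algorithm we replace $\ALG$ by its expectation, and the input is fixed in advance. The \emph{advice complexity} is the least number of bits, written by an oracle that knows the input, that a deterministic algorithm must read in the worst case to be optimal on inputs of at most $n$ intervals; see the survey \cite{BFK16}.

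Borodin and Karavasilis studied this problem in the \emph{adversarial model}, where the arrival order is arbitrary, and in the random order model \cite{BK23,BK24}. Recently, Li, Lavasani and Pankratov \cite{LLP26} considered the \emph{simple chain}, a set of $n$ unit intervals whose overlap graph is a path. In random order, they found the ratios $1-e^{-2}\approx0.865$ for the greedy algorithm and $2(1-e^{-1/2})\approx0.787$ for the algorithm Revoke-to-the-Left. In the adversarial model, they proved that no deterministic algorithm beats $3/4$ and that the advice complexity is at least $n/4-O(1)$. The greedy algorithm is $2/3$-competitive on a simple chain, since its solution is maximal, and we know of no better earlier guarantee. A related result is due to Fori\v{s}ek, Keller and Steinov\'a \cite{FKS12}: coloring a path optimally online, with no geometric information, takes exactly $\lceil n/2\rceil-1$ bits of advice.

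We give matching bounds for the simple chain in the adversarial model. Our algorithms see the endpoints of the arriving intervals, but are not told $n$ or the place of an interval in the chain. The best deterministic ratio is the transcendental number $0.732876\ldots$ displayed in the abstract (Theorem~\ref{thm:det}). Its convergents are $3/4$, $11/15$, $107/146,\ldots$, so the bound of \cite{LLP26} is the first term of an infinite sequence. The best randomized ratio is $6/7\approx0.857$ (Theorem~\ref{thm:rand}). Thus, on a simple chain, greedy in random order beats every randomized algorithm in adversarial order, while Revoke-to-the-Left does not. The advice complexity is $(\beta+o(1))n$ with $\beta\approx0.2878$ (Theorem~\ref{thm:advice}).

Our adversaries start from the construction of \cite{LLP26}, which presents overlapping pairs and then connects neighboring pairs by one or two intervals. The new ingredient is a recursion. A distance between $8$ and $9$ can be divided into either three or four distances between $2$ and $3$. A distance between $80$ and $81$ can be divided into either nine or ten distances between $8$ and $9$, and so on. Each scale gives the adversary one more choice of parity. The main work is to show, with potential functions, that the adversary can do no better. We also use three standard tools: Yao's averaging argument \cite{Yao77}, arithmetic coding \cite{RL79} and Roth's theorem \cite{Roth55}.

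It would be interesting to find the best ratio for the simple chain in the random order model as well.

\section{Anchors, gaps and blocks}

We identify the interval $[x,x+1)$ with the number $x$. A simple chain is then a sequence $x_1<\dots<x_n$ with $x_{i+1}-x_i<1$ and $x_{i+2}-x_i\ge1$. We call $i$ the \emph{index} of $x_i$. We have $\OPT=\lceil n/2\rceil$, and for odd $n$ the intervals of odd index form the only optimal solution. All congruences are modulo $2$.

Consider the connected components of the overlap graph of the intervals that have arrived. Call a component \emph{large} if it has at least two intervals. If an arrival creates a large component that contains no earlier large component, we call this component a \emph{seed}, and its leftmost interval an \emph{anchor}. A seed consists of the new interval and one or two previously isolated intervals.

Two consecutive anchors $x_i<x_{i'}$ form a \emph{gap} of \emph{length} $D=x_{i'}-x_i$ and \emph{span} $j=i'-i$. A new seed is a whole component, so it neither meets nor overlaps an earlier seed. Hence every gap satisfies
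\begin{equation}\label{eq:gap}
j\ge3,\qquad 1<D<j,\qquad\text{and}\qquad D\ge2\ \text{ if }j\ge4 .
\end{equation}
Suppose that each anchor receives a \emph{label} in $\mathbb Z_2$ when it appears. The \emph{type} of a gap is the sum $p\in\mathbb Z_2$ of its two labels, and the gap is \emph{faulty} if $j\not\equiv p$. Let $F$ be the number of faulty gaps at the end of the input.

\begin{lemma}\label{lem:alg}
Every online rule for labeling anchors gives a revoking algorithm with $\ALG\ge(n-1-F)/2$. If every anchor $x_i$ has label $i\bmod 2$, this algorithm is optimal.
\end{lemma}

\begin{proof}
The algorithm holds all isolated intervals. When an interval enters a large component, it is either kept or discarded, permanently. In a new seed the two statuses alternate, and the anchor is kept if and only if its label is $1$. A new interval $x$ with a neighbor in a large component is kept if and only if no such neighbor is kept. If $x$ also has an isolated neighbor, that neighbor gets the status opposite to that of $x$. No two overlapping intervals are kept, so these rules define a valid algorithm.

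Statuses alternate along the chain, with one exception. If $x$ joins two large components whose facing ends have different statuses, it creates one pair of adjacent discarded intervals. Every large component contains an anchor. Hence such an $x$ lies in a gap and is the last interval of that gap to arrive. So there is at most one exception in each final gap, and none outside the gaps. By parity, a gap contains an exception exactly when it is faulty.

Therefore $n-1-F$ adjacent pairs contain a kept interval, and each kept interval lies in at most two of them. If all labels are $i\bmod 2$, then $F=0$ and the intervals of odd index are kept.
\end{proof}

Next we describe the inputs used by our adversaries. For $r\ge0$ let
\[
b_r=3^{2^r},\qquad s_r=b_r-1,\qquad\text{so that}\qquad b_{r+1}=b_r^2,\qquad s_{r+1}=s_r(b_r+1).
\]
Note that $b_r$ is odd. The \emph{pair at $y$} consists of the intervals $y$ and $y+w$, where $w<1$ is fixed below. Two consecutive pairs at $y$ and $y+D$ form an \emph{$r$-block} if $s_r<D<b_r$. The adversary has two operations.

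\begin{itemize}
\item It can \emph{cut} an $(r+1)$-block into $k$ equal parts by presenting $k-1$ new pairs, where $k\in\{b_r,b_r+1\}$. For either $k$ the parts are $r$-blocks, because $s_r(b_r+1)<D<b_r^2$.
\item It can \emph{close} a $0$-block of length $d\in(2,3)$ with span $3$ or span $4$, by presenting one or two intervals. The successive differences from $y$ to $y+d$ are, respectively,
\[
w,\ \tfrac{d-w}2,\ \tfrac{d-w}2\qquad\text{or}\qquad w,\ \tfrac d2-w,\ w,\ \tfrac d2-w .
\]
\end{itemize}

A \emph{block input} starts with pairs that form one or more adjacent $r$-blocks of length $b_r-\frac12$. All blocks are then cut down to $0$-blocks, and all $0$-blocks are closed. For a given $r$ only finitely many lengths $d$ can occur. Fix $w\in(\frac12,1)$ with $w>d-2$ for all of them. Then every difference lies in $(0,1)$ and any two successive differences sum to more than $1$. So a block input is a simple chain, and its seeds are its pairs.

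\begin{lemma}\label{lem:adv}
Run any revoking algorithm on a block input. Give the anchor $y$ label $1$ if the algorithm holds $y$ right after the pair at $y$ has arrived, and label $0$ otherwise. Then $\ALG\le(n-F)/2+2$.
\end{lemma}

\begin{proof}
If the anchor $x_i$ has label $\ell\in\{0,1\}$, then $x_{i+\ell}$ is lost; mark it. The indices of the two marked intervals of a gap differ by some $g\equiv j+p$, which is odd exactly when the gap is faulty. At most $\lfloor g/2\rfloor$ of the $g-1$ intervals between them are selected. The numbers $g$ sum to at most $n$, and at most two intervals lie outside the extreme marked ones.
\end{proof}

Finally, we classify lengths. A number $D\ge2$ has \emph{level} $r$ if $s_r\le D<s_{r+1}$. Its \emph{rank} is then $k=\lfloor D/s_r\rfloor$, so $1\le k\le b_r$. It is \emph{tight} if $D<kb_r$, and \emph{loose} otherwise. Thus a tight length is a sum of $k$ numbers from $[s_r,b_r)$.

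\begin{lemma}\label{lem:sum}
Let $D_1,D_2$ be tight of the same level $q$, let $K$ be the sum of their ranks, and let $D=D_1+D_2$. Then one of the following holds.

(i) $D$ is tight of level $q$ and rank $K$.

(ii) $D$ has level $q+1$ and rank $1$, and $K\ge b_q$. Moreover, $D$ is tight if $K=b_q$.
\end{lemma}

\begin{proof}
We have $Ks_q\le D<Kb_q$. Suppose $D$ has level $q$. A rank above $K$ would give $(K+1)s_q<K(s_q+1)$, hence $K\ge b_q$ and a rank above $b_q$, which is impossible. So (i) holds. Otherwise $s_{q+1}\le D<2s_{q+1}$, and (ii) follows from $b_q^2-1\le D<Kb_q$.
\end{proof}

\section{Deterministic algorithms in the adversarial model}

For $c\ge4$, the map $t\mapsto1/(c-t)$ sends $[0,\frac13]$ into itself with Lipschitz constant at most $\frac19$. Hence there is a unique sequence $t_0,t_1,\ldots$ in $(0,\frac13]$ with $t_r=1/(b_r+1-t_{r+1})$. Let
\[
\lambda=\frac1{4-t_0}\approx0.267124 .
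\]
The number in the abstract is $1-\lambda$.

\begin{theorem}\label{thm:det}
On simple chains of unit intervals in the adversarial model, some deterministic revoking algorithm satisfies $\ALG\ge(1-\lambda)(\OPT-1)$, and no deterministic revoking algorithm has a competitive ratio above $1-\lambda$. The number $1-\lambda$ is transcendental.
\end{theorem}

Put $a_{-1}=\lambda$ and $a_r=t_ra_{r-1}$ for $r\ge0$. Then, for $r\ge0$,
\begin{equation}\label{eq:a}
a_0=4\lambda-1,\qquad a_{r+1}=(b_r+1)a_r-a_{r-1},\qquad 0<3a_r\le a_{r-1}.
\end{equation}
The \emph{score} of a gap of span $j$ is $\lambda j-1$ if the gap is faulty, and $\lambda j$ otherwise. We show that the adversary can keep the total score of the final gaps bounded above, and that the algorithm can keep it nonnegative.

\begin{lemma}\label{lem:force}
In an $r$-block of type $p$, however the new anchors are labeled, the adversary can force a total score of at most $a_r$ if $p=1$, and at most $a_r-a_{r-1}$ if $p=0$.
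\end{lemma}

\begin{proof}
We use induction on $r$. A $0$-block is closed with span $4$ if $p=1$ and with span $3$ if $p=0$. It is then faulty, and its score is $4\lambda-1=a_0$ or $3\lambda-1=a_0-a_{-1}$, respectively.

An $(r+1)$-block is cut into $k$ parts with $k\not\equiv p$. The types of the parts sum to $p$, so some part has type $0$. By induction, the adversary can force a score of at most $ka_r-a_{r-1}$. This equals $a_{r+1}$ for $p=1$, where $k=b_r+1$, and $a_{r+1}-a_r$ for $p=0$, where $k=b_r$.
\end{proof}

For the algorithm, we assign a potential to a gap of length $D$ and type $p$. For $1<D<2$, let $\phi(D,0)=3\lambda-1$ and $\phi(D,1)=3\lambda$. For $D$ of level $r$ and rank $k$, let
\[
\phi(D,p)=\begin{cases}
ka_r&\text{if }p\equiv k,\\
ka_r-a_{r-1}&\text{if }p\not\equiv k\text{ and }D\text{ is tight},\\
(k+1)a_r&\text{if }p\not\equiv k\text{ and }D\text{ is loose}.
\end{cases}
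\]

\begin{lemma}\label{lem:final}
The score of a gap is at least its potential.
\end{lemma}

\begin{proof}
We use \eqref{eq:gap} and \eqref{eq:a}. If $j=3$, then $D<3$, so $\phi(D,0)=3\lambda-1$ and $\phi(D,1)\le3\lambda$. If $j=4$, then $2\le D<4$, so $\phi(D,1)=4\lambda-1$ and $\phi(D,0)\le2a_0\le4\lambda$. If $j\ge5$, the rank of $D$ is at most $j/2$, and
\[
\phi(D,p)\le(j/2+1)a_0\le a_0+3(j-4)a_0\le a_0+(j-4)\lambda=\lambda j-1.\qedhere
\]
\end{proof}

The next proposition is the main step. It says that wherever a new anchor splits a gap, one of its two labels loses no potential.

\begin{proposition}\label{prop:split}
Let $D_1,D_2>1$, $D=D_1+D_2$ and $p\in\mathbb Z_2$. There are $p_1,p_2\in\mathbb Z_2$ with $p_1+p_2=p$ such that
\[
\Sigma:=\phi(D_1,p_1)+\phi(D_2,p_2)\ge\phi(D,p).
\]
\end{proposition}

\begin{proof}
Assume $D_1\ge D_2$. Let $D$ have level $r$ and rank $k$, and let $k_i$ be the rank of $D_i$ if $D_i\ge2$. Note that $\phi(D,p)\le(k+1)a_r$.

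\medskip
\emph{Case 1: $D_1$ and $D_2$ both have level $r$.} Start from $p_i\equiv k_i$, which gives $\Sigma=(k_1+k_2)a_r$. Flipping $p_i$ adds $a_r$ if $D_i$ is loose, and subtracts $a_{r-1}$ if $D_i$ is tight. There are two possible values of $k$.

Suppose $k=k_1+k_2$. If $p\equiv k$, flip nothing. If $p\not\equiv k$ and $D$ is tight, flip either part. If $p\not\equiv k$ and $D$ is loose, some part is loose by Lemma~\ref{lem:sum}, and we flip that part. Each time $\Sigma\ge\phi(D,p)$.

Suppose $k=k_1+k_2+1$. Some part is loose by Lemma~\ref{lem:sum}. If $p\equiv k$, flipping that part gives $\Sigma=ka_r$. If $p\not\equiv k$ and $D$ is tight, flipping nothing gives $\Sigma=(k-1)a_r\ge ka_r-a_{r-1}$. If $p\not\equiv k$ and $D$ is loose, then both parts are loose: if, say, $D_1$ were tight, we would have $D<k_1b_r+(k_2+1)s_r<kb_r$. Flipping both gives $\Sigma=(k+1)a_r$.

\medskip
\emph{Case 2: $D_2<s_r\le D_1$.} Here $k\in\{k_1,k_1+1\}$, so by \eqref{eq:a} it is enough to reach
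\begin{equation}\label{eq:enough}
\Sigma\ge k_1a_r+a_{r-1}.
\end{equation}
Suppose first that $D_2$ is not a tight length of level $r-1$ and rank $1$. Then $D_2<2$, or $D_2$ has level at most $r-2$, or it has level $r-1$ and is loose or of rank at least $2$. In each case some $p_2$ has $\phi(D_2,p_2)\ge2a_{r-1}$. Since $\phi(D_1,p_1)\ge k_1a_r-a_{r-1}$ for both values of $p_1$, we get \eqref{eq:enough}.

In the remaining case take $p_2=1$, so $\phi(D_2,p_2)=a_{r-1}$. Then \eqref{eq:enough} holds unless $D_1$ is tight and $p_1\not\equiv k_1$. If that happens, then $p\equiv k_1$ and $\Sigma=k_1a_r$. For $k=k_1$ this equals $\phi(D,p)$. For $k=k_1+1$, the length $D<k_1b_r+s_r$ is tight, and $\phi(D,p)=ka_r-a_{r-1}\le k_1a_r$.

\medskip
\emph{Case 3: $D_1<s_r$.} Here $k=1$, so $\Sigma\ge2a_r$ is enough. If $r=0$, both parts are below $2$, and $p_1=1$ gives $\Sigma\ge6\lambda-1\ge2a_0$.

Let $r\ge1$. Then $\Sigma\ge a_{r-1}$ is enough. Since $D_1\ge s_r/2\ge s_{r-1}$, the part $D_1$ has level $r-1$, and $\phi(D_1,p_1)\ge a_{r-1}-a_{r-2}$ for both values of $p_1$. If $D_2<s_{r-1}$, some $p_2$ has $\phi(D_2,p_2)\ge a_{r-2}$, and we are done. So let $D_2$ have level $r-1$ too. If one part is loose, give the other part the parity of its rank. Then both terms of $\Sigma$ are at least $a_{r-1}$.

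Finally let both parts be tight. By Lemma~\ref{lem:sum}, $K=k_1+k_2\ge b_{r-1}$. If $p\equiv K$, we can get $\Sigma=Ka_{r-1}$. If $p\not\equiv K$, we get
\[
\Sigma=Ka_{r-1}-a_{r-2}=a_r+(K-b_{r-1}-1)\,a_{r-1}.
\]
If $K=b_{r-1}$, then $p=0$ and $D$ is tight, so $\Sigma=a_r-a_{r-1}=\phi(D,0)$. If $K=b_{r-1}+1$, then $p=1$ and $\Sigma=a_r=\phi(D,1)$. For larger $K$ we have $\Sigma\ge a_{r-1}$.
\end{proof}

\begin{proposition}\label{prop:trans}
The number $\lambda$ is transcendental.
\end{proposition}

\begin{proof}
By \eqref{eq:a}, $a_r=Q_r\lambda-P_r$ for integers $P_r,Q_r$ with $Q_{-1}=1$, $Q_0=4$ and $Q_{r+1}=(b_r+1)Q_r-Q_{r-1}$. By induction, $Q_r$ is strictly increasing and $Q_r\le2s_r$ for $r\ge0$. Since $t_i\le1/b_i$,
\[
0<Q_r\lambda-P_r=a_r\le\frac1{b_0b_1\cdots b_r}=\frac3{b_r^2}\le\frac{12}{Q_r^2}.
\]
So $\lambda$ is irrational, and $|\lambda-P/Q|\le12/Q^3$ for infinitely many rationals $P/Q$. Roth's theorem \cite{Roth55} states that for an irrational algebraic $\alpha$ and $\varepsilon>0$, only finitely many rationals satisfy $|\alpha-P/Q|<Q^{-2-\varepsilon}$. Hence $\lambda$ is not algebraic.
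\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Label the first anchor arbitrarily. Give each later anchor a label that maximizes the total potential of the current gaps. This total never decreases. Indeed, a new leftmost or rightmost anchor creates one gap, and every length has a type of positive potential. Any other anchor splits a gap, and Proposition~\ref{prop:split} applies. By Lemma~\ref{lem:final} the final total score is nonnegative, so $F\le\lambda(n-1)$. Lemma~\ref{lem:alg} gives
\[
\ALG\ge(1-\lambda)(n-1)/2\ge(1-\lambda)(\OPT-1).
\]

Conversely, fix a deterministic algorithm and take the labels of Lemma~\ref{lem:adv}. Present one $r$-block and follow Lemma~\ref{lem:force}. The spans sum to $n-2$, so $F\ge\lambda(n-2)-a_r\ge\lambda n-1$. By Lemma~\ref{lem:adv}, $\ALG\le(1-\lambda)\OPT+3$. As $n>s_r$ is unbounded, the ratio is at most $1-\lambda$. The last claim follows from Proposition~\ref{prop:trans}.
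\end{proof}

We remark that the unit length matters: for chains of intervals of arbitrary lengths, the best deterministic ratio is the $2/3$ of greedy. There the adversary can put each new pair inside a gap of type $1$, or at the right end if there is no such gap. At most one gap has type $1$ at any time. Closing all gaps with span $3$ makes all but at most one of them faulty, and the count in Lemma~\ref{lem:adv} gives $\ALG\le n/3+O(1)$.

\section{Randomization and the advice complexity}

For randomized algorithms a single scale decides the answer.

\begin{theorem}\label{thm:rand}
On simple chains of unit intervals in the adversarial model, the best competitive ratio of a randomized revoking algorithm against an oblivious adversary is $6/7$.
\end{theorem}

\begin{proof}
Choose $h$ uniformly from the seven nonzero vectors of $\mathbb Z_2^3$. Give the anchor $y$ the label $\langle h,v(y)\rangle$, where $v(y)$ is the binary expansion of $\lfloor y\rfloor\bmod 8$. The anchors depend only on the input. By \eqref{eq:gap}, the two anchors of a gap of span $j\le6$ have different vectors $v$. So this gap has type $0$ with probability $3/7$ and type $1$ with probability $4/7$. It is faulty with probability $3/7$ if $j=3$, and at most $4/7$ if $4\le j\le6$. Hence every gap, of any span $j$, is faulty with probability at most $j/7$. Thus $\mathbb E[F]\le(n-1)/7$, and Lemma~\ref{lem:alg} gives $\mathbb E[\ALG]\ge\frac67(\OPT-1)$.

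Conversely, we randomize the construction of \cite{LLP26}. Present $m$ adjacent $0$-blocks, and then close each with span $3$ or $4$ by an independent fair coin. The labels of Lemma~\ref{lem:adv} are independent of the coins, so $\mathbb E[F]=m/2$, while $\mathbb E[n]=7m/2+2$. Therefore $\mathbb E[\ALG]\le3m/2+3$ and $\mathbb E[\OPT]\ge7m/4$. Averaging the competitive inequality over these inputs and letting $m\to\infty$ gives $\rho\le6/7$.
\end{proof}

For advice, all scales contribute again. Define polynomials $S_r,\Delta_r$ in a variable $x$ by
\begin{gather*}
S_0=x^3+x^4,\qquad \Delta_0=x^3-x^4,\qquad
f_r(k)=\frac{S_r^k+\Delta_r^k}2,\qquad g_r(k)=\frac{S_r^k-\Delta_r^k}2,\\
S_{r+1}=f_r(b_r)+f_r(b_r+1),\qquad \Delta_{r+1}=f_r(b_r)-f_r(b_r+1).
\end{gather*}
Thus $f_0(1)=x^3$, $g_0(1)=x^4$, $f_{r+1}(1)=f_r(b_r)$ and $g_{r+1}(1)=f_r(b_r+1)$. Write $e_r=1-S_r$ and $\delta_r=\Delta_r^{b_r}$.

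\begin{lemma}\label{lem:xi}
There is $\xi\in[0.818,0.82]$ such that, at $x=\xi$, we have $0\le e_r\le\delta_r$ and $0<\Delta_{r+1}\le\delta_r$ for all $r\ge0$.
\end{lemma}

\begin{proof}
Suppose we have a closed interval on which $0<\Delta_r\le\frac1{10}$, with $e_r>\delta_r$ at the left end and $e_r<0$ at the right end. For $r=0$, the interval $[0.818,0.82]$ has these properties. By continuity, there is a closed subinterval $J_r$ on which $0\le e_r\le\delta_r$, with $e_r=\delta_r$ at the left end and $e_r=0$ at the right end. On $J_r$,
\[
0<\Delta_{r+1}=\tfrac12\big(S_r^{b_r}e_r+\delta_r(1-\Delta_r)\big)\le\delta_r\le10^{-3}.
\]
At the right end of $J_r$ we have $S_{r+1}>1$. At the left end, $S_{r+1}\le(1-\delta_r)^3+\delta_r\le1-\delta_r$, so $e_{r+1}\ge\delta_r>\delta_{r+1}$. Thus $J_r$ has the required properties for $r+1$. Take $\xi$ in the intersection of the nested intervals $J_r$.
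\end{proof}

From now on $x=\xi$, and $\beta=\log_2(1/\xi)$. The next theorem shows in particular that $\xi$ is unique. Since $0\le1-S_1\le10^{-27}$, its numerical value is found by solving $S_1=1$, which gives $\xi\approx0.81914$.

\begin{theorem}\label{thm:advice}
On simple chains of unit intervals in the adversarial model, the advice complexity of Online Interval Selection with revoking is $(\beta+o(1))n$, where $\beta\approx0.2878$.
\end{theorem}

We use a multiplicative potential. Let $\gamma_r=\frac12-\Delta_r^2$. For $1<D<2$, let $Z(D,0)=0$ and $Z(D,1)=\xi^3$. For $D$ of level $r$ and rank $k$, let
\[
Z(D,p)=\begin{cases}
f_r(k)&\text{if }D\text{ is tight and }p\equiv k,\\
g_r(k)&\text{if }D\text{ is tight and }p\not\equiv k,\\
\gamma_r&\text{if }D\text{ is loose}.
\end{cases}
\]

\begin{lemma}\label{lem:est}
For all $r\ge0$:

(i) $g_r(1)\le\gamma_r\le g_{r+1}(1)$, and $\gamma_r\le g_r(k)$ for $2\le k\le b_r$;

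(ii) $(S_rS_i+\Delta_r\Delta_i)/2\le\gamma_r$ for $0\le i<r$.
\end{lemma}

\begin{proof}
From $\Delta_0\le\frac1{10}$ and $\Delta_{r+1}\le\Delta_r^3$, induction gives $b_r\Delta_r\le\frac3{10}$. For (i), compare $2\gamma_r=1-2\Delta_r^2$ with
\[
2g_r(1)\le1-\Delta_r,\qquad 2g_{r+1}(1)\ge1-2\Delta_{r+1},\qquad
2g_r(k)\ge1-b_re_r-\Delta_r^2\ge1-(b_r\Delta_r+1)\Delta_r^2 .
\]
For (ii), Bernoulli's inequality gives $2\ge2S_{i+1}\ge2-(2b_i+1)e_i+\delta_i$. Hence $\Delta_r\le\delta_i\le(2b_i+1)e_i$. Also $\Delta_i+2\Delta_r\le1.02\Delta_i$ and $(2b_i+1)\Delta_i\le0.7$. So $\Delta_r(\Delta_i+2\Delta_r)\le e_i$, and
\[
S_rS_i+\Delta_r\Delta_i\le1-e_i+\Delta_r\Delta_i\le1-2\Delta_r^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:Z}
The function $Z$ has the following properties.

(a) $Z(D,0)+Z(D,1)\le1$ for all $D>1$.

(b) $Z(D,j\bmod2)\ge\xi^j$ for every gap of length $D$ and span $j$.

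(c) If $D_1,D_2>1$ and $D=D_1+D_2$, then $C(p):=\sum_{p_1+p_2=p}Z(D_1,p_1)Z(D_2,p_2)\le Z(D,p)$.
\end{proposition}

\begin{proof}
Part (a) follows from $S_r\le1$ and $\gamma_r\le\frac12$. By Lemma~\ref{lem:est}(i), all values of $Z$ at levels $r$ and above are at least $g_r(1)$. In particular $Z(D,p)\ge\xi^4$ for $D\ge2$. This proves (b) for $j\ge4$. For $j=3$ we have $D<3$ and $Z(D,1)=\xi^3$.

For (c), assume $D_1\ge D_2$. All values of $Z$ are at most $(1+\Delta_0)/2\le0.55$. So if $D_2<2$, then $C(p)\le0.55^2<\xi^4\le Z(D,p)$. Otherwise, let $D_1,D_2$ have levels $q\ge i$ and ranks $k_1,k_2$, and put $K=k_1+k_2$. If both are tight, then
\begin{equation}\label{eq:conv}
C(p)=\tfrac12\big(S_q^{k_1}S_i^{k_2}+(-1)^{p+K}\Delta_q^{k_1}\Delta_i^{k_2}\big).
\end{equation}

If one part is loose, then $C(p)\le\gamma_q$, by (a) and $\gamma_i\le\gamma_q$. If both are tight and $i<q$, then $C(p)\le\gamma_q$ by \eqref{eq:conv} and Lemma~\ref{lem:est}(ii). Since $D\ge s_q+2$, the length $D$ has level above $q$, or is loose, or has rank at least $2$. Thus $Z(D,p)\ge\gamma_q$ by Lemma~\ref{lem:est}(i), which settles both cases.

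It remains to treat two tight parts of level $q$. In case (i) of Lemma~\ref{lem:sum}, \eqref{eq:conv} gives $C(p)=Z(D,p)$. In case (ii) with $K>b_q$, we have $C(p)\le f_q(b_q+1)=g_{q+1}(1)\le Z(D,p)$. In case (ii) with $K=b_q$, the length $D$ is tight, so $C(1)=f_q(b_q)=Z(D,1)$. Finally, $e_q\le\delta_q$ gives $C(0)=g_q(b_q)\le f_q(b_q+1)=Z(D,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:advice}]
\emph{Upper bound.} By Lemma~\ref{lem:alg}, it suffices to convey the correct label $i\bmod2$ of every anchor $x_i$. Given the earlier labels, assign a weight to each of the two labels of a new anchor:
\begin{itemize}
\item $\frac12$, if it is the first anchor;
\item $Z(D,p)$, if it creates an outer gap of length $D$ and type $p$;
\item $Z(D_1,p_1)Z(D_2,p_2)/Z(D,p)$, if it splits a gap $(D,p)$ into $(D_1,p_1)$ and $(D_2,p_2)$.
\end{itemize}
In the last case $D>2$, so the denominator is positive. By Proposition~\ref{prop:Z}(a) and (c), the two weights sum to at most $1$. Under the correct labels, the type of a gap is the parity of its span. So the product of the weights of the correct labels telescopes to $\frac12\prod Z(D,j\bmod2)$ over the final gaps. By (b), this is at least $\xi^n/2$.

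Now apply arithmetic coding. Start with the range $[0,1)$. At each anchor, give the two labels disjoint half-open subranges whose relative lengths are their weights, and continue in the subrange of the correct label. The last range has length at least $\xi^n/2$, so it contains a multiple $z$ of $2^{-L}$, where $L=\lceil\beta n\rceil+1$. The oracle writes $L$ in self-delimiting form and then the $L$ bits of $z$. At each anchor the algorithm picks the label whose subrange contains $z$. This takes $\beta n+O(\log n)$ bits.

\medskip
\emph{Lower bound.} We define the \emph{fillings of parity $p$} of an $r$-block. A $0$-block has one: close it with the span that is congruent to $p$. To fill an $(r+1)$-block, first cut it into $k$ parts with $k\equiv p$. Then choose any parities $p_1,\dots,p_k$ with sum $p$, and fill the parts from left to right with these parities.

The total span $N$ of a filling of parity $p$ satisfies $N\equiv p$. Give the filling weight $\xi^N$. We claim that the fillings of an $r$-block have total weight $f_r(1)$ for $p=1$ and $g_r(1)$ for $p=0$. This is clear for $r=0$. If it holds for $r$, then summing over all $p_1,\dots,p_k$ with sum congruent to $k$ gives $(S_r^k+\Delta_r^k)/2=f_r(k)$, which is the claim for $r+1$.

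Fix $r\ge1$. The fillings of both parities have total weight $S_r\ge\frac12$. Their spans satisfy $b_r\le N<2b_r$, since the span exceeds the length of the block and there are fewer than $b_r/2$ final gaps. Hence, for some $N\ge b_r$, the number $M$ of fillings with span exactly $N$ is at least $\xi^{-N}/(2N)$.

Let $m=\lfloor(n-3)/N\rfloor$. Present $m$ adjacent $r$-blocks and fill them from left to right, each in one of these $M$ ways. If the number $mN+2$ of intervals is even, append one more at distance $w$ from the rightmost one. This gives $M^m$ simple chains, each with an odd number of intervals, at most $n$.

No deterministic algorithm without advice is optimal on two of these inputs. Indeed, consider the first cut after which the two inputs choose different parities $p_1,\dots,p_k$. The inputs coincide up to and including the pairs of this cut. The left anchor of the block being cut has the same index in both inputs. So the anchor of some new pair has odd index in one input and even index in the other. When this pair has arrived, the algorithm has lost one of its two intervals, and that interval belongs to the unique optimal solution of one of the inputs.

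An algorithm that reads at most $B$ bits on these inputs behaves on each of them as one of $2^B$ algorithms without advice. Therefore $B\ge m\log_2M\ge m(\beta N-\log_2(2N))$, and
\[
\liminf_{n\to\infty}\frac Bn\ge\beta-\frac{\log_2(2N)}N .
\]
Letting $r\to\infty$ completes the proof.
\end{proof}

\end{document}
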